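# A Short Proof of the 2k Bound for Minmax Regret Discrete Optimization with k Interval Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** A discrete optimization problem with additive costs is considered, in which the cost vector belongs to a union of $k$ products of intervals. Kasperski (2008) proved that an optimal solution under the sum of their midpoints has a maximal regret of at most $2k$ times the optimum. This theorem is proved here directly from the definitions, by one substitution and one chain of three inequalities. No description of worst case scenarios and no auxiliary lemma is needed. An example shows that, for this algorithm, the factor $2k$ cannot be reduced for any $k$.

**Keywords** Discrete optimization, minmax regret, interval scenarios, approximation algorithm

**JEL classification** C61, C79

## 1. Introduction

A decision must often be made before its cost is known. If only a set of possible cost vectors, called *scenarios*, is available, then one may follow Savage (1951) and minimize the largest opportunity loss, or *regret*, that nature can cause. When the decision is a path, a spanning tree or an assignment, the resulting problem is typically NP-hard (Kouvelis and Yu 1997, Aissi et al. 2009). It is therefore common to solve a single deterministic problem with averaged costs instead.

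Two guarantees for this method are classical. For a list of $k$ scenarios, the average scenario gives a $k$-approximation (Aissi et al. 2007). For a product of intervals, the midpoint gives a 2-approximation (Kasperski and Zieliński 2006). The second result was extended by Conde (2010, 2012), in particular to symmetry points of more general scenario sets. It was also rederived from mixed strategies of nature by Mastin et al. (2014) and by Chassein and Goerigk (2015). Kasperski (2008) joined the two models by taking a union of $k$ products of intervals, and his main theorem gives the factor $2k$ in this setting. His proof, the only one for general $k$ that we know of, relies on a description of worst case scenarios and on two inequalities imported from Kasperski and Zieliński (2006).

We prove the same theorem without these tools. The observation is that *every scenario is one of $2k$ scenarios that add up to the cost vector used by the algorithm*. The bound then follows by adding up regrets. Both ingredients have earlier sources. Adding up regrets is the argument of Aissi et al. (2007). Opposite extreme scenarios were paired by Mastin et al. (2014) and by Chassein and Goerigk (2015), and the role of symmetry is the subject of Conde (2012). Our contribution is to use the pairing, at an arbitrary scenario, only to rewrite the algorithm's cost vector. After this, no separate analysis of the interval problem remains to be done.

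Section 2 fixes the notation. Section 3 contains the algorithm, the proof, a comparison with earlier proofs and an extension that the same argument provides.

## 2. Minmax regret discrete optimization problem

Let $E$ be a finite set of elements and let $\Phi\subseteq 2^E$ be a nonempty set of *feasible solutions*. For a cost vector $\mathbf c=(c_e)_{e\in E}$ and $X\in\Phi$, the cost of $X$, the optimal cost and the regret of $X$ are
$$F(X,\mathbf c)=\sum_{e\in X}c_e,\qquad \hat F(\mathbf c)=\min_{Z\in\Phi}F(Z,\mathbf c),\qquad D(X,\mathbf c)=F(X,\mathbf c)-\hat F(\mathbf c)\ \ge 0 .$$

For $j=1,\dots,k$ we are given vectors $\underline{\mathbf c}^j\le\bar{\mathbf c}^j$ of lower and upper bounds. They define the *interval scenarios* and the *scenario set*
$$\tilde{\mathbf c}^j=\{\mathbf c:\ \underline{\mathbf c}^j\le\mathbf c\le\bar{\mathbf c}^j\},\qquad \tilde\Gamma=\tilde{\mathbf c}^1\cup\dots\cup\tilde{\mathbf c}^k,$$
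where vectors are compared componentwise. The *maximal regret* of $X$ is $D(X)=\max_{\mathbf c\in\tilde\Gamma}D(X,\mathbf c)$, and the problem is
$$\text{MINMAX REGRET:}\qquad OPT=\min_{X\in\Phi}D(X).$$

## 3. Approximating the minmax regret problem with interval scenarios

### 3.1 The algorithm and its guarantee

Figure 1 shows the algorithm of Kasperski (2008). Ties may be broken arbitrarily.

**Figure 1.** ALGORITHM AM

> 1: Compute $\mathbf s=\underline{\mathbf c}^1+\bar{\mathbf c}^1+\dots+\underline{\mathbf c}^k+\bar{\mathbf c}^k$.
>
> 2: Return a solution $Y\in\Phi$ that minimizes $F(Y,\mathbf s)$.

**Theorem 1** (Kasperski 2008). *Every solution $Y$ returned by ALGORITHM AM satisfies $D(Y)\le 2k\cdot OPT$.*

**Proof.** Take any $X\in\Phi$ and any $\mathbf c\in\tilde\Gamma$, say $\underline{\mathbf c}^j\le\mathbf c\le\bar{\mathbf c}^j$. The vector $\mathbf c'=\underline{\mathbf c}^j+\bar{\mathbf c}^j-\mathbf c$ lies between the same bounds. Substituting $\mathbf c+\mathbf c'$ for $\underline{\mathbf c}^j+\bar{\mathbf c}^j$ in line 1 therefore writes $\mathbf s$ as a sum of scenarios $\mathbf a^1,\dots,\mathbf a^{2k}\in\tilde\Gamma$, one of which is $\mathbf c$. Then
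$$D(Y,\mathbf c)\ \le\ \sum_{i=1}^{2k}D(Y,\mathbf a^i)\ \le\ \sum_{i=1}^{2k}D(X,\mathbf a^i)\ \le\ 2k\,D(X). \tag{1}$$
The first inequality holds because regrets are nonnegative. In the second, the terms $\hat F(\mathbf a^i)$ cancel and leave $F(Y,\mathbf s)\le F(X,\mathbf s)$, which is line 2. The third follows from the definition of $D(X)$. Maximizing over $\mathbf c$ and minimizing over $X$ gives the theorem. $\square$

The constant in (1) is the best possible. For $k=1$ this is well known (see e.g. Chassein and Goerigk 2015). The following example extends the usual three-element instance to every $k$.

**Example 1.** Let $\Phi=\{\{e_1\},\{e_2\},\{e_3\}\}$ and $1\le t<2k$. Put
$$\tilde{\mathbf c}^1=[1,1]\times[0,t]\times[0,t],\qquad \tilde{\mathbf c}^j=\{(j,\,j-1,\,j-1)\}\quad\text{for } j=2,\dots,k.$$
Then $s_{e_1}-s_{e_2}=s_{e_1}-s_{e_3}=2k-t>0$, so the algorithm returns $\{e_2\}$ or $\{e_3\}$. Both have maximal regret $t$, attained under $(1,t,0)$ and $(1,0,t)$ respectively. On the other hand $D(\{e_1\})=1$, so $OPT=1$. The ratio $D(Y)/OPT=t$ can thus be arbitrarily close to $2k$, however ties are broken. $\square$

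### 3.2 Comparison with earlier proofs

Let $D^j(X)$ be the maximal regret of $X$ over $\tilde{\mathbf c}^j$. The proof of Kasperski (2008) uses the fact that this maximum is attained when the elements of $X$ have their upper costs and all other elements have their lower costs. It then quotes the inequalities
$$D^j(X)\ge\sum_{e\in X\setminus Y}\bar c^j_e-\sum_{e\in Y\setminus X}\underline c^j_e,\qquad
D^j(Y)\le D^j(X)+\sum_{e\in Y\setminus X}\bar c^j_e-\sum_{e\in X\setminus Y}\underline c^j_e .$$
These are summed over $j$ and linked by a third inequality, which expresses the optimality of $Y$ in terms of $X\setminus Y$ and $Y\setminus X$. The proof in Section 3.1 neither uses nor reproves the description of the worst case or the two quoted inequalities. It never examines which elements a solution contains.

The arguments of Mastin et al. (2014) and of Chassein and Goerigk (2015) for intervals concern $k=1$ (see also the account in Gilbert and Spanjaard 2017). They bound $OPT$ from below by letting nature mix two opposite extreme scenarios, and then relate this lower bound to the maximal regret of the midpoint solution. These are the closest relatives of (1), and we claim no new idea for $k=1$ alone. In (1), however, the scenario $\mathbf c$ need be neither extreme nor worst, no regret is ever evaluated, and a general $k$ takes no more steps than $k=1$.

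Some step such as the substitution is needed, because it is not enough to apply the result of Aissi et al. (2007) to the fixed list $\underline{\mathbf c}^1,\bar{\mathbf c}^1,\dots,\underline{\mathbf c}^k,\bar{\mathbf c}^k$. For instance, suppose that one of two elements must be chosen and both have the cost interval $[0,1]$. All regrets vanish under $(0,0)$ and $(1,1)$, although both solutions have maximal regret 1. In our proof the list varies with $\mathbf c$ while its sum, and hence $Y$, stays fixed.

### 3.3 An extension to symmetric sets and mixed decisions

Intervals entered the proof only through their symmetry. Moreover, the list $\mathbf a^1,\dots,\mathbf a^{2k}$ does not depend on $X$, so $Y$ can also be compared with a randomized decision. For a single product of intervals, and with the factor $k$ for a list of $k$ scenarios, such a comparison is due to Mastin et al. (2014).

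**Theorem 2.** *Let $U=U^1\cup\dots\cup U^k$, where each $U^j\subseteq\mathbb R^E$ is nonempty, compact and symmetric about a point $\mathbf m^j$, that is, $2\mathbf m^j-\mathbf c\in U^j$ for all $\mathbf c\in U^j$. Let $Y\in\Phi$ be optimal under $\mathbf m^1+\dots+\mathbf m^k$. Then for every probability distribution $p$ on $\Phi$,*
$$\max_{\mathbf c\in U}D(Y,\mathbf c)\ \le\ 2k\,\max_{\mathbf c\in U}\sum_{X\in\Phi}p_X\,D(X,\mathbf c).$$

**Proof.** Given $\mathbf c\in U$, choose $\mathbf a^j\in U^j$ for $j=1,\dots,k$ so that one of them is $\mathbf c$, and put $\mathbf a^{k+j}=2\mathbf m^j-\mathbf a^j$. These $2k$ vectors belong to $U$, and $Y$ is optimal under their sum $2\sum_j\mathbf m^j$. Hence the first two inequalities of (1) hold for every $X\in\Phi$. Averaging them with the weights $p_X$ gives
$$D(Y,\mathbf c)\le\sum_{i=1}^{2k}\sum_{X\in\Phi}p_X\,D(X,\mathbf a^i)\le 2k\,\max_{\mathbf a\in U}\sum_{X\in\Phi}p_X\,D(X,\mathbf a).\qquad\square$$

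## 4. Conclusions

For additive costs and $k$ interval scenarios, the factor $2k$ counts the terms in line 1 of ALGORITHM AM. Any scenario can be made one of these terms without changing their sum, and the returned solution minimizes the total regret over them. This proves Kasperski's theorem in full, with a constant that is exact for the algorithm. The same argument covers unions of $k$ compact centrally symmetric sets and the comparison with mixed decisions.
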